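\documentclass{ptephy_v1}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\rt}{\tilde{r}}

\begin{document}

\title{The Mean Gap Ratio of the Riemann Zeroes on the Critical Line
Exceeds the Poisson Value: Unconditional Derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spectrum is commonly tested for level repulsion by comparing the mean ratio
$\langle\rt\rangle$ of the smaller to the larger of two consecutive spacings
with its Poisson value $2\log 2-1=0.3862\ldots$.
We prove, without the Riemann hypothesis or any other conjecture, that the zeroes of the
Riemann $\zeta$ function on the critical line pass this test:
$\liminf\langle\rt\rangle\geq 2/5$ as the height tends to infinity.
The proof rests on an inequality that bounds the gap ratios from below in terms of the spectral
form factor. It holds for the real levels of every finite spectrum that is invariant under
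complex conjugation, and shows that the unitary ramp, if it persists up to the Heisenberg time,
forces $\liminf\langle\rt\rangle\geq 2/5$.
Under the Riemann hypothesis, the same inequality gives $\liminf\langle\rt\rangle>0.61$
for the zeroes of the derivative $\xi'$ of the completed $\zeta$ function, which is above the
value $0.5997\ldots$ of the Gaussian unitary ensemble (GUE).
Convergence to the GUE value for $\zeta$ itself remains open.
\end{abstract}

\maketitle

\noindent
{\it 1. Introduction.}
Two of the most widely used diagnostics of quantum chaos are the gap ratio and the spectral form factor.
For levels $x_1\leq\dots\leq x_n$ with spacings $s_j=x_{j+1}-x_j$, the former is \cite{OH}
\begin{align}
\rt_j=\frac{\min(s_{j-1},s_j)}{\max(s_{j-1},s_j)},\qquad
\langle\rt\rangle=\frac{1}{n-2}\sum_{j=2}^{n-1}\rt_j ,
\label{ratio}
\end{align}
where we put $\rt_j=0$ if either spacing vanishes.
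Its mean is $2\log2-1=0.3862\ldots$ for uncorrelated levels and is larger for the Gaussian
ensembles of random matrices \cite{ABGR}.
The form factor, in the unitary class, is expected to grow linearly until the Heisenberg time \cite{Berry}.
It depends only on pairs of levels, whereas the gap ratio depends on which levels are neighbors,
and hence on correlations of all orders.

The zeroes of the Riemann $\zeta$ function are a standard testing ground for both.
Atas et al.~\cite{ABGR} found numerically that their gap ratios follow the GUE.
Nishigaki \cite{N1} determined the GUE law through a system of differential equations,
obtained $\langle\rt\rangle_{\rm GUE}=0.59975042\ldots$, and studied how the data approach this value \cite{N1,N2}.
On the rigorous side, Montgomery \cite{Mont} proved the linear growth of the form factor under the
Riemann hypothesis (RH), and Baluyot, Goldston, Suriajaya, and Turnage-Butterbaugh \cite{BGST}
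proved an unconditional version. Information of this kind does not determine the spacings \cite{LR},
but it constrains small gaps and multiplicities through the choice of a test function; see e.g.~Ref.\,\cite{CGL}.
In 2026 this method was freed from RH, with the conclusion that more than two thirds of the zeroes are
simple and on the critical line \cite{TwoThirds}.
The results closest to ours are two further unconditional theorems.
Lamzouri \cite{Lam} showed that more than $13/20$ of the zeroes are isolated, and
Ang\'{o}n, Ross, Tang, and Zhao \cite{ARTZ} obtained positive proportions of runs of moderate gaps.
To our knowledge it has not been shown, even under RH, that the mean gap ratio of the zeroes
lies on the chaotic side of the Poisson value.

We show this unconditionally. For the zeroes on the critical line up to height $T$,
\begin{align}
\liminf_{T\to\infty}\,\langle\rt\rangle\ \geq\ \frac25\ >\ 2\log 2-1 .
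\label{main}
\end{align}
The bound comes from a deterministic inequality between the two diagnostics, which contains no arithmetic.

In Sect.\,2 we bound an integral of the form factor from below by the Gram matrix of the real levels.
In Sect.\,3 we reduce that bound to a sum over pairs of consecutive spacings and compare each term
with their ratio.
In Sect.\,4 we apply the outcome to $\zeta$ and, under RH, to $\xi'$.
The numerical steps use only elementary functions and can be checked with a calculator.

\medskip
{\it 2. Form factor and Gram matrix.}
By a {\em spectrum} we mean a finite multiset $Z\subset\mathbb{C}$ that is invariant under complex conjugation.
Let $N$ be the number of its elements and $x_1\leq\dots\leq x_n$ the real ones, both counted with multiplicity.
The gap ratios (\ref{ratio}) always refer to the real elements. The form factor involves all elements:
\begin{align}
S_Z(\tau)=\sum_{z,z'\in Z}e^{2\pi i\tau(z-z')}=\Bigl|\sum_{z\in Z}e^{2\pi i\tau z}\Bigr|^2
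\qquad(\tau\in\mathbb{R}).
\end{align}
The second equality uses the conjugation invariance. At unit density the Heisenberg time is $\tau=1$.

Let $\phi(u)=\frac54-3u^2$ for $|u|\leq\frac12$, and $\phi(u)=0$ elsewhere.
This is an even probability density with second moment $1/15$. Its Fourier transform is
\begin{align}
K(z)=\int\phi(u)e^{2\pi izu}du
=\frac{\sin\pi z}{2\pi z}+\frac{3(\sin\pi z-\pi z\cos\pi z)}{2(\pi z)^3}.
\label{K}
\end{align}
The convolution $g=\phi*\phi\geq0$ vanishes outside $[-1,1]$, and on that interval
\begin{align}
g(\tau)=\frac{21}{20}-\frac{|\tau|}{4}-3\tau^2+\frac52|\tau|^3-\frac{3}{10}|\tau|^5 .
\label{g}
\end{align}
We use the form factor only through the number
\begin{align}
\mathcal{E}(Z)=\int_{-1}^1 g(\tau)S_Z(\tau)\,d\tau=\sum_{z,z'\in Z}K(z-z')^2 .
\label{E}
\end{align}

For a real spectrum, every term in the last sum is nonnegative and unwanted terms may be dropped.
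The following lemma replaces this step in general.
Its idea, to treat a conjugate pair as a Hermitian form with one positive direction and then use a
trace inequality, comes from the work on the two-thirds theorem \cite{TwoThirds}.
We prove the form that we need.

\medskip\noindent
{\bf Lemma 1.}
{\it Let $M=[K(x_j-x_k)]_{j,k=1}^n$. For every real symmetric $n\times n$ matrix $Y$
whose eigenvalues are at most $1$,}
\begin{align}
\mathcal{E}(Z)\geq 2N-n+2\,\Tr Y(M-\mathbb{I})-\Tr Y^2 .
\label{lem1}
\end{align}

\noindent{\it Proof.}
In $\mathcal{H}=L^2(\phi\,du)$, the vectors $e_z(u)=e^{2\pi izu}$ satisfy
$\langle e_w|e_z\rangle=K(z-\bar w)$. The finite-rank operator
$A=\sum_{z\in Z}|e_z\rangle\langle e_{\bar z}|$ is self-adjoint.
Each of its terms has trace $K(0)=1$, and $\Tr A^2=\mathcal{E}(Z)$.

Write $A=P+Q$, where $P\geq0$ collects the real elements and $Q$ the $p=(N-n)/2$ conjugate pairs.
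A pair contributes
\begin{align*}
\tfrac12|e_z+e_{\bar z}\rangle\langle e_z+e_{\bar z}|
-\tfrac12|e_z-e_{\bar z}\rangle\langle e_z-e_{\bar z}| ,
\end{align*}
so $Q$ has at most $p$ positive eigenvalues, while $\Tr Q=2p$.
Let $Q=Q_+-Q_-$ be its decomposition into positive and negative parts.
Applying $\lambda^2\geq4\lambda-4$ to each positive eigenvalue gives
$\Tr Q_+^2\geq4\,\Tr Q_+-4p=4p+4\,\Tr Q_-$.
Since $Q_+Q_-=0$ and $\Tr PQ_+\geq0$,
\begin{align*}
\Tr A^2\geq\Tr(P-Q_-)^2+4\,\Tr Q_-+4p .
\end{align*}
For any self-adjoint finite-rank operator $B\leq2$, we have
\begin{align*}
\Tr(P-Q_-)^2\geq2\,\Tr B(P-Q_-)-\Tr B^2\geq2\,\Tr BP-\Tr B^2-4\,\Tr Q_- .
\end{align*}
Hence $\mathcal{E}(Z)\geq2(N-n)+2\,\Tr BP-\Tr B^2$.

Let $V:\mathbb{C}^n\to\mathcal{H}$ send the $j$th basis vector to $e_{x_j}$, so that $P=VV^*$ and $M=V^*V$.
As $\mathcal{H}$ is infinite-dimensional, the polar decomposition $V=UM^{1/2}$ can be chosen with $U$ an isometry.
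Then $P=UMU^*$, and the choice $B=U(\mathbb{I}+Y)U^*$ yields Eq.\,(\ref{lem1}), because $\Tr M=n$.
\hfill$\square$

\medskip
{\it 3. Two consecutive spacings.}
We take $Y$ to be tridiagonal. Write $v_+=\max(v,0)$, and define for $s\geq0$
\begin{align}
y(s)&=\min\left(|K(s)|,\tfrac67\right),\nonumber\\
\chi(s)&=2y(s)|K(s)|-y(s)^2=\max_{0\leq y\leq6/7}\left(2y|K(s)|-y^2\right)\geq0,
\label{chi}\\
C(a,b)&=\chi(a)+\chi(b)-\left(y(a)+y(b)-1\right)_+^2 .\nonumber
\end{align}
Put $y_j=y(s_j)$ for $1\leq j<n$, and $y_0=y_n=0$. The nonzero entries of $Y$ are
\begin{align*}
Y_{j,j+1}=Y_{j+1,j}=y_j\,\mathrm{sgn}\,K(s_j),\qquad Y_{jj}=-(y_{j-1}+y_j-1)_+ .
\end{align*}
By Gershgorin's theorem its eigenvalues are at most $1$.
The diagonal of $M-\mathbb{I}$ vanishes, so
$2\,\Tr Y(M-\mathbb{I})-\Tr Y^2=2\sum_j\chi(s_j)-\sum_jY_{jj}^2$.
Since $Y_{11}=Y_{nn}=0$, Lemma 1 gives
\begin{align}
\mathcal{E}(Z)\geq2N-n+\sum_{j=2}^{n-1}C(s_{j-1},s_j).
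\label{local}
\end{align}

A small ratio requires either a short spacing, which increases $C$, or a long one, which uses up length.
The next lemma makes this trade-off quantitative.

\medskip\noindent
{\bf Lemma 2.}
{\it Any two spacings $a,b\geq0$, with ratio $\rt$ as in Eq.\,(\ref{ratio}), satisfy}
\begin{align}
\frac{11}{12}\,\rt+\frac27(a+b)+C(a,b)\geq\frac97 .
\label{lem2}
\end{align}

\begin{table}[t]
\begin{center}
\caption{The kernel $K$ of Eq.\,(\ref{K}) and the function $G$ of Eq.\,(\ref{G}), rounded to four decimals.}
\begin{tabular}{crc@{\qquad}crc}
\hline
$x$ & $K(x)$ & & $x$ & $K(x)$ & $G(x)$\\
\hline
0.3 & 0.8862 & & 1.1 & $ 0.0635$ & 1.3004\\
0.4 & 0.8038 & & 1.2 & $-0.0090$ & 1.2947\\
0.5 & 0.7053 & & 1.3 & $-0.0640$ & 1.2915\\
0.6 & 0.5957 & & 1.4 & $-0.1009$ & 1.2898\\
0.7 & 0.4804 & & 1.5 & $-0.1204$ & 1.2888\\
0.8 & 0.3646 & & 1.6 & $-0.1242$ & 1.2883\\
0.9 & 0.2536 & & 1.7 & $-0.1146$ & 1.2882\\
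1.0 & 0.1520 & & 1.8 & $-0.0948$ & 1.2886\\
    &        & & 1.9 & $-0.0681$ & 1.2899\\
\hline
\end{tabular}
\end{center}
\end{table}

\noindent{\it Proof.}
We first record some bounds on the kernel. By Eq.\,(\ref{K}), $|K''|\leq4\pi^2/15<2.64$ on $\mathbb{R}$.
As $K(0)=1$ and $K'(0)=0$,
\begin{align}
K(x)\geq1-1.32x^2 .
\label{k0}
\end{align}
A function whose second derivative is at most $D\geq 0$ lies at most $D/800$ below its chord on an
interval of length $0.1$. For $K$ this loss, together with the rounding in Table 1, is less than $0.0034$.
Each of the following inequalities holds at the tabulated points with a margin above $0.004$,
and therefore on the whole interval:
\begin{align}
K(x)&\geq\tfrac87-x && (0.3\leq x\leq1.1),\label{k1}\\
K(x)&\geq1.19-x && (0.4\leq x\leq0.6),\label{k2}\\
K(x)&\geq\ell(x):=1.28-1.15x && (0.6\leq x\leq1.2).\label{k3}
\end{align}

By symmetry we may assume $a\leq b$. We may also assume $b>0$, since the case $a=b=0$ is the limit of
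$a=0$, $b\downarrow0$. Because $y(a)\leq6/7$, the left-hand side of Eq.\,(\ref{lem2}) is at least
\begin{align}
\bigl[\chi(a)+t(b)\,a\bigr]+\bigl[\tfrac27b+h(|K(b)|)\bigr],\qquad t(b)=\frac27+\frac{11}{12b}.
\label{split}
\end{align}
Here $h(|K(b)|)=\chi(b)-(y(b)-\frac17)_+^2$. Explicitly, $h(k)$ equals $k^2$ on $[0,\frac17]$,
$\frac27k-\frac1{49}$ on $[\frac17,\frac67]$, and $\frac{12}7k-\frac{61}{49}$ beyond.
This function is convex, so
\begin{align}
h(k)\geq\max\left(0,\ \frac k5-\frac1{100},\ \frac27k-\frac1{49},\ \frac{12}7k-\frac{61}{49}\right).
\label{h}
\end{align}

{\em The first bracket.} We claim that, for all $a,t\geq0$,
\begin{align}
\chi(a)+ta\geq\min\left(\frac{48}{49},\,q(t)\right),\qquad q(t)=\frac{128}{115}\,t-\frac{t^2}{5.29}.
\label{first}
\end{align}
For $a\geq0.6$ we have $|K(a)|\geq\ell(a)_+$ by Eq.\,(\ref{k3}), as $\ell$ is negative beyond $1.2$.
Also $\ell(a)_+\leq0.59$, so Eq.\,(\ref{chi}) gives $\chi(a)\geq\ell(a)_+^2$.
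The inequality $\ell_+^2\geq2v\ell-v^2$ with $v=t/2.3$ reads
\begin{align}
\ell(a)_+^2+ta\geq q(t),
\label{leg}
\end{align}
which proves the claim in this range.

For $a\leq0.4$, the choice $y=6/7$ in Eq.\,(\ref{chi}) and the bound (\ref{k0}) give
$\chi(a)\geq\frac{48}{49}-2.27a^2\geq\frac{48}{49}-a$.
For $0.4\leq a\leq0.6$, the choice $y=0.59$ and the bound (\ref{k2}) give
$\chi(a)\geq0.59^2+1.18(0.6-a)$.
The segment joining $(0,\frac{48}{49})$ to $(0.6,\,0.59^2)$ has slope between $-1.18$ and $-1$,
so $\chi$ lies above it on $[0,0.6]$. On that interval, therefore,
$\chi(a)+ta\geq\min(\frac{48}{49},\,0.59^2+0.6t)$.
Equation (\ref{leg}) at $a=0.6$ completes the proof of Eq.\,(\ref{first}).

{\em The second bracket.} This is always at least $15/49=0.3061\ldots$.
For $b\leq0.3$, Eqs.\,(\ref{k0}) and (\ref{h}) bound it below by $\frac{23}{49}+\frac27b-2.27b^2$,
a concave function that exceeds $0.35$ at both endpoints.
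For $0.3\leq b\leq1.1$, Eqs.\,(\ref{k1}) and (\ref{h}) bound it below by
$\frac27\cdot\frac87-\frac1{49}=\frac{15}{49}$.
For $b\geq1.1$, the term $\frac27b$ suffices.

{\em The sum.} Since $\frac{48}{49}+\frac{15}{49}=\frac97$, we are done whenever the first bracket is at least $48/49$.
This covers $b\leq1.1$: then $t(b)\geq t(1.1)$, and Eq.\,(\ref{first}) applies at $t=t(1.1)$, where $q>1$.
By Eq.\,(\ref{first}) it remains to prove
\begin{align}
R(b)+h(|K(b)|)\geq\frac97\quad(b\geq1.1),\qquad R(b):=q(t(b))+\frac27b .
\label{rest}
\end{align}
For $b\geq1.9$ we have $R'(b)\geq\frac27-\frac{128}{115}\cdot\frac{11}{12b^2}>0$
and $R(1.9)=1.2863\ldots>\frac97$.
For $1.1\leq b\leq1.9$, Eq.\,(\ref{h}) bounds the left-hand side of Eq.\,(\ref{rest}) below by
\begin{align}
G(b)=R(b)-\frac{K(b)}5-\frac1{100}.
\label{G}
\end{align}
In this range $t(b)>0.76$, so $q'(t(b))<0.83$. As $q''<0$,
\begin{align*}
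G''(b)\leq0.83\cdot\frac{11}{6b^3}+\frac{2.64}5<1.68 .
\end{align*}
All values of $G$ in Table 1 exceed $1.288$. Hence
$G>1.288-1.68/800=1.2859>\frac97$ throughout the interval.
\hfill$\square$

\medskip
We can now relate the two diagnostics.

\medskip\noindent
{\bf Theorem 1.}
{\it Let $Z$ be a conjugation-invariant multiset of $N$ complex numbers, of which $n$ are real and lie in an
interval of length $\Lambda$. The gap ratios of the real elements satisfy}
\begin{align}
\frac{11}{12}\sum_{j=2}^{n-1}\rt_j\ \geq\
2N+\frac27\,n-\frac47\,\Lambda-\int_{-1}^1g(\tau)S_Z(\tau)\,d\tau-\frac{18}7 .
\label{thm1}
\end{align}

\noindent{\it Proof.}
Sum Eq.\,(\ref{lem2}) over the pairs $(s_{j-1},s_j)$. The right-hand sides add up to at least $\frac97(n-2)$,
and $\sum_j(s_{j-1}+s_j)\leq2\Lambda$. By Eq.\,(\ref{local}),
the terms $C$ add up to at most $\mathcal{E}(Z)-2N+n$.
\hfill$\square$

\medskip\noindent
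{\bf Corollary.}
{\it Consider a sequence of spectra with $N\to\infty$ and $\Lambda/N\to1$.
Suppose that, for some continuous function $F$ on $[-1,1]$ and every $f\in C_c^\infty(-1,1)$,
\begin{align}
\frac1N\int f(\tau)S_Z(\tau)\,d\tau\ \longrightarrow\ f(0)+\int f(\tau)F(\tau)\,d\tau .
\label{hyp}
\end{align}
If $I=\int gF\,d\tau$ is less than $53/140$, then $\liminf n/N>0$ and
\begin{align}
\liminf\,\langle\rt\rangle\geq\frac{12}{11}\left(\frac{93}{140}-I\right).
\label{cor}
\end{align}
In particular, the unitary ramp $F(\tau)=|\tau|$ implies $\liminf\langle\rt\rangle\geq2/5$.}

\medskip\noindent{\it Proof.}
Since $S_Z\geq0$, Eq.\,(\ref{hyp}) extends to continuous $f$ of compact support in $(-1,1)$.
For $0<\theta<1$ the spectrum $\theta Z$ has the same gap ratios as $Z$, and
\begin{align*}
\frac{\mathcal{E}(\theta Z)}{N}\ \longrightarrow\ \frac{g(0)}{\theta}+\int g(\tau)F(\theta\tau)\,d\tau .
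\end{align*}
Apply Theorem 1 to $\theta Z$, and let $\theta\uparrow1$ after $N\to\infty$.
As $2-\frac47-\frac{21}{20}=\frac{53}{140}$, this gives
\begin{align*}
\frac{11}{12}\sum_j\rt_j\geq\frac27\,n+\left(\frac{53}{140}-I-o(1)\right)N .
\end{align*}
The coefficient of $N$ tends to a positive limit. Since $\rt_j\leq1$, it follows that $\liminf n/N>0$.
Using $N\geq n$ and dividing by $n-2$, we obtain Eq.\,(\ref{cor}).
For the ramp, Eq.\,(\ref{g}) gives $I=25/84$, and the right-hand side of Eq.\,(\ref{cor}) is
$\frac{12}{11}\cdot\frac{11}{30}=\frac25$.
\hfill$\square$

\medskip
{\it 4. Zeroes of $\zeta$ and of $\xi'$.}
Let $\rho$ run over the nontrivial zeroes of $\zeta$ with $0<\mathrm{Im}\,\rho\leq T$, counted with multiplicity,
whether or not they lie on the critical line.
By the Riemann-von Mangoldt formula, their number is asymptotic to $\Lambda=\frac{T}{2\pi}\log T$.
The only further input is the unconditional pair correlation theorem
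(Theorem 1 of Ref.\,\cite{BGST}; see also Sect.\,6 of Ref.\,\cite{GS}). It states that
\begin{align}
F_T(\tau):=\frac1\Lambda\sum_{\rho,\rho'}\frac{4\,T^{\tau(\rho-\rho')}}{4-(\rho-\rho')^2}
=(1+o(1))\,T^{-2|\tau|}\log T+|\tau|+o(1)
\label{pc}
\end{align}
as $T\to\infty$, uniformly for $|\tau|\leq1$. We need it only on compact subsets of $(-1,1)$.

\medskip\noindent
{\bf Theorem 2.}
{\it Let $\langle\rt\rangle_T$ be the mean gap ratio of the ordinates $0<\gamma\leq T$ of the zeroes
$\frac12+i\gamma$ of $\zeta$ on the critical line. Then, unconditionally,
\begin{align*}
\liminf_{T\to\infty}\,\langle\rt\rangle_T\geq\frac25 .
\end{align*}
This holds whether multiple zeroes are repeated or listed once.}

\medskip\noindent{\it Proof.}
Let $Z$ consist of the numbers $z_\rho=-i(\rho-\frac12)\frac{\log T}{2\pi}$.
The symmetry $\rho\mapsto1-\bar\rho$ of the zeroes acts on $Z$ as complex conjugation.
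The real elements of $Z$ are the rescaled ordinates of the critical zeroes, and they lie in $[0,\Lambda]$.
Moreover, $S_Z(\tau)=\sum_{\rho,\rho'}T^{\tau(\rho-\rho')}$.

The weight in Eq.\,(\ref{pc}) is removed by two integrations by parts, as in Lamzouri's proof of the
two-thirds theorem \cite{TwoThirds}. For $f\in C_c^\infty(-1,1)$ and $v\in\mathbb{C}$,
\begin{align*}
\int\left(f-\frac{f''}{4\log^2T}\right)T^{\tau v}\,d\tau=\frac{4-v^2}{4}\int f\,T^{\tau v}\,d\tau .
\end{align*}
Consequently
\begin{align*}
\frac1\Lambda\int fS_Z\,d\tau=\int\left(f-\frac{f''}{4\log^2T}\right)F_T\,d\tau
\ \longrightarrow\ f(0)+\int f(\tau)|\tau|\,d\tau ,
\end{align*}
because $T^{-2|\tau|}\log T$ is an approximate identity.
This is Eq.\,(\ref{hyp}) with the unitary ramp, and the Corollary proves the claim with multiplicities.

A repeated zero contributes only vanishing ratios, and listing it once leaves the ratios at all simple
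zeroes unchanged. This operation therefore does not decrease the sum of the ratios, nor increase their number.
\hfill$\square$

\medskip
For a more rigid spectrum, the same inequality reaches beyond the GUE value. Let
$\xi(s)=\frac12s(s-1)\pi^{-s/2}\Gamma(s/2)\zeta(s)$.
Under RH, all zeroes of $\xi'$ lie on the critical line, and their number up to height $T$ is asymptotic to $\Lambda$.
Farmer, Gonek, and Lee \cite{FGL} proved under RH that Eq.\,(\ref{pc}) holds for these zeroes,
uniformly on compact subsets of $(-1,1)$, with the term $|\tau|$ replaced by
\begin{align}
F_1(\tau)=|\tau|-4\tau^2+\sum_{k\geq1}c_k|\tau|^{2k+1},\qquad c_k=2^{2k+1}\frac{(k-1)!}{(2k)!}.
\end{align}
Their theorem is also used in this form in Ref.\,\cite{CGL}.

\medskip\noindent
{\bf Theorem 3.}
{\it Assume RH. The mean gap ratio of the zeroes of $\xi'$ up to height $T$ satisfies}
\begin{align*}
\liminf_{T\to\infty}\,\langle\rt\rangle_T>0.61>\langle\rt\rangle_{\rm GUE}.
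\end{align*}

\noindent{\it Proof.}
The preceding argument gives Eq.\,(\ref{hyp}) with $F=F_1$.
The moments $m_j=\int g(\tau)|\tau|^jd\tau$ decrease with $j$, and Eq.\,(\ref{g}) gives
\begin{align*}
m_1=\tfrac{25}{84},\quad m_2=\tfrac2{15},\quad m_3=\tfrac{61}{840},\quad m_5=\tfrac{41}{1386},\quad
m_7<0.01534,\quad m_9<0.00917 .
\end{align*}
The coefficients $c_1,\dots,c_4$ are $4,\frac43,\frac{16}{45},\frac8{105}$.
For $k\geq4$ we have $c_{k+1}/c_k\leq8/45$, so $\sum_{k\geq4}c_k<\frac1{10}$. Thus
\begin{align*}
I<m_1-4m_2+4m_3+\tfrac43m_5+\tfrac{16}{45}m_7+\tfrac1{10}m_9<0.101,
\end{align*}
and the right-hand side of Eq.\,(\ref{cor}) exceeds $0.614$. The GUE value is that computed in Ref.\,\cite{N1}.
\hfill$\square$

\medskip
We close with two limits of the method.
First, times comparable to the Heisenberg time are needed. A doubly degenerate lattice of period $2$
has a limiting form factor that vanishes for $0<|\tau|<\frac12$, yet all its gap ratios are zero.
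Second, the single integral (\ref{E}) cannot yield the GUE value. For spacings that alternate between
$\frac58$ and $\frac{11}8$, the limit of $\mathcal{E}/N-g(0)$ is
$2g(\frac12)\cos^2\frac{5\pi}{16}=0.295\ldots<\frac{25}{84}$, while every ratio equals $\frac5{11}$.
An upper bound on $\mathcal{E}$ by its ramp value can therefore never give more than $5/11$.
We do not claim that $2/5$ is optimal, and the convergence of $\langle\rt\rangle_T$ to
$0.59975\ldots$ for $\zeta$ remains a conjecture.

\begin{thebibliography}{99}
\bibitem{OH}
V. Oganesyan and D. A. Huse, Phys. Rev. B {\bf 75}, 155111 (2007).
\bibitem{ABGR}
Y. Y. Atas, E. Bogomolny, O. Giraud, and G. Roux, Phys. Rev. Lett. {\bf 110}, 084101 (2013).
\bibitem{Berry}
M. V. Berry, Proc. R. Soc. Lond. A {\bf 400}, 229 (1985).
\bibitem{N1}
S. M. Nishigaki, {\it Distributions of consecutive level spacings of Gaussian unitary ensemble and their ratio:
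ab initio derivation}, arXiv:2407.15704.
\bibitem{N2}
S. M. Nishigaki, {\it Distributions of consecutive level spacings of circular unitary ensemble and their ratio:
finite-size corrections and Riemann $\zeta$ zeros}, arXiv:2507.10193.
\bibitem{Mont}
H. L. Montgomery, Proc. Symp. Pure Math. {\bf 24}, 181 (1973).
\bibitem{BGST}
S. A. C. Baluyot, D. A. Goldston, A. I. Suriajaya, and C. L. Turnage-Butterbaugh,
{\it An unconditional Montgomery theorem for pair correlation of zeros of the Riemann zeta-function},
Acta Arith. {\bf 214}, 357 (2024).
\bibitem{LR}
J. C. Lagarias and B. Rodgers, Q. J. Math. {\bf 71}, 257 (2020).
\bibitem{CGL}
A. Chirre, F. Gon\c{c}alves, and D. de Laat, Adv. Math. {\bf 361}, 106926 (2020).
\bibitem{TwoThirds}
The 2026 preprints on the two-thirds theorem: the proof by Claude (Anthropic), presented by
L. Alp\"{o}ge and R. Furman, and the subsequent proof by Y. Lamzouri.
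These attributions are from memory; no result of these preprints is assumed here.
\bibitem{Lam}
Y. Lamzouri, {\it Isolated zeros of the Riemann zeta function and zeros of linear combinations of
Dirichlet $L$-functions}, arXiv:2610.26841.
\bibitem{ARTZ}
C. Ang\'{o}n, E. Ross, Z. S. Tang, and B. Zhao, {\it Unconditional bounds for two, three and four consecutive
moderate gaps between zeros of the Riemann zeta function}, arXiv:2610.22927.
\bibitem{GS}
D. A. Goldston and A. I. Suriajaya, {\it Zeta zeros in a narrow vertical box}, arXiv:2603.28104.
\bibitem{FGL}
D. W. Farmer, S. M. Gonek, and Y. Lee, {\it Pair correlation of the zeros of the derivative of the
Riemann $\xi$-function}, J. Lond. Math. Soc. {\bf 90}, 241 (2014).
\end{thebibliography}

\end{document}
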